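# Multivariate shape constraints preserved by compactly supported linear wavelet operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear wavelet estimators can be designed to preserve positivity and coordinatewise monotonicity. We ask which other shapes they can preserve. We consider linear operators that reproduce constants and have finitely many compactly supported generators, and constraints that confine the derivatives of a fixed order to a closed convex set with non-empty interior. Such a constraint is preserved by some such operator if and only if it amounts to finitely many inequalities $\partial_{v_1}\cdots\partial_{v_n}f\geqslant c$ with integer vectors $v_l$. In two or more variables this excludes convexity, subharmonicity and Euclidean Lipschitz bounds. Convexity can still be guaranteed when the Hessian lies between $I$ and $\kappa I$: for a non-negative primal and dual pair, supports of radius of order $\log\kappa$ are necessary and sufficient. We give applications to unimodal densities and to choice models.

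**Keywords:** Shape preserving wavelet estimation, box splines, convexity, unimodality, Strang–Fix conditions.

**AMS classification:** 41A29, 42C40, 41A15, 62G07.

## 1 Introduction

A function to be estimated is often known to obey a qualitative restriction, and one would like the estimator to obey it without later correction. Dechevsky and Penev (1997, 1998), building on Anastassiou and Yu (1992), achieve this for univariate densities and distribution functions. Their linear wavelet estimators use non-negative primal and dual scaling functions with compact support. Cosma, Scaillet and von Sachs (2005), hereafter CSS, carry the construction to several variables and to dependent data. They expect it to be useful under other restrictions too, and they point to a proposal of McFadden (2003) concerning indirect utility functions.

In this paper we ask which restrictions can be preserved at all, when the generators may be chosen to suit the restriction. In one variable B-splines handle every constant bound on a derivative. In several variables the answer is arithmetic. For instance, $f_{xx}\geqslant f_{yy}$ can be preserved, while $f_{xx}\geqslant 2f_{yy}$ cannot. Our operators are linear, reproduce constants and have finitely many compactly supported generators. For them, the three main contributions are:

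- a classification of the preservable constraints $D^nf\in\Gamma$, where $\Gamma$ is closed and convex with non-empty interior, for every order and dimension (Theorem 1);
- for a single primal function, a lower bound on its support and an exact criterion for it to be the scaling function of a multiresolution analysis (Theorem 2);
- for non-negative pairs in dimension $d\geqslant2$, the order $\log\kappa$ of the support radius needed to guarantee convexity when $I\leqslant D^2f\leqslant\kappa I$ (Theorem 3).

The earlier results known to us give sufficient conditions or treat particular schemes. Anastassiou and Yu (1994) construct bivariate wavelet operators that preserve the sign of $\partial_x^r\partial_y^sf$. The extension to other integer directions follows from the standard calculus of box splines (de Boor et al. (1993)). We claim no novelty for this half of Theorem 1; the new part is the converse.

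On convexity, Dahmen and Micchelli (1988) give conditions on the coefficients under which a box spline surface is convex. Multivariate Bernstein operators do not preserve convexity (see Sauer (1991)). Choné and Le Meur (2001) show that convex piecewise linear functions on certain structured meshes cannot approximate all convex functions. Janson and Tysk (2004) characterize the diffusions that preserve convexity, and Hofstätter and Knoerr (2022) classify additive maps on convex functions under linear or rotational equivariance. Finite rank alone is no obstacle, since Bondarenko et al. (2026) have positive polynomial operators that preserve convexity on a ball. The later multivariate wavelet estimator of Aya-Moreno et al. (2018) is non-linear and addresses positivity and unit mass.

Our Fourier calculations follow Strang and Fix (1973). Theorem 2(a) is in the spirit of the univariate factorization theorems of Ron (1990). The use of exponentially small aliasing errors is familiar from Maz'ya and Schmidt (2007).

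The paper is organized as follows. Section 2 defines the operators and the shapes. Section 3 recalls the box spline construction. Section 4 contains the main results. Section 5 treats unimodal densities, choice models and the B-spline implementation of CSS, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries on wavelet operators and shapes

Let $\varphi_1,\dots,\varphi_r\in L_\infty(\mathbb R^d)$ and $\tilde\varphi_1,\dots,\tilde\varphi_r\in L_1(\mathbb R^d)$ be real and compactly supported. For locally bounded measurable $f$ put

$$Af(x)=\sum_{\nu=1}^r\sum_{k\in\mathbb Z^d}\langle f,\tilde\varphi_\nu(\cdot-k)\rangle\,\varphi_\nu(x-k),\qquad A_jf(x)=A[f(2^{-j}\cdot)](2^jx).\tag{2.1}$$

We call $A$ a *wavelet operator* if $A1=1$ almost everywhere. No positivity, refinability or tensor product structure is assumed. If $r=1$ we speak of a *pair* $(\varphi,\tilde\varphi)$. The pair is *positive* if both functions are probability densities, as in CSS.

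Compact support has two consequences for every bounded set $B$:

- **(L)** there is a bounded set $B'$ such that $Af|_B$ depends only on $f|_{B'}$;
- **(F)** the restrictions $Af|_B$ form a finite-dimensional space.

For $\zeta\in\mathbb C^d$ write $e_\zeta(x)=e^{i\zeta\cdot x}$ and $\hat\varphi(\zeta)=\int\varphi\, e_{-\zeta}$. The dot product is bilinear. The function $e_{-\zeta}Ae_\zeta$ is $\mathbb Z^d$-periodic. Computing its Fourier coefficients gives, in the sense of distributions,

$$Ae_\zeta=\sum_{m\in\mathbb Z^d}b_m(\zeta)\,e_{\zeta+2\pi m},\qquad b_m(\zeta)=\sum_{\nu=1}^r\hat{\tilde\varphi}_\nu(-\zeta)\,\hat\varphi_\nu(\zeta+2\pi m).\tag{2.2}$$

The functions $b_m$ are entire, and $b_0(0)=1$.

Fix $n\geqslant1$. Let $\mathcal D_n$ be the space of real arrays $S=(S_\alpha)_{|\alpha|=n}$, and put $D^nf=(\partial^\alpha f)_{|\alpha|=n}$. A real homogeneous polynomial $P(\zeta)=\sum p_\alpha\zeta^\alpha$ of degree $n$ defines the linear functional $P[S]=\sum p_\alpha S_\alpha$, so that $P[D^nf]=P(\partial)f$.

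A *shape of order $n$* is a closed convex set $\Gamma\subsetneq\mathcal D_n$ with non-empty interior. A function $f$ *has shape* $\Gamma$ if $\langle D^nf,\psi\rangle\in\Gamma$ for every probability density $\psi\in C_c^\infty$. For $f\in C^n$ this means that $D^nf(x)\in\Gamma$ for all $x$.

We say that $A$ *preserves* $\Gamma$ if $Af$ has shape $\Gamma$ whenever $f$ does. The map $f\mapsto2^{jn}f(2^{-j}\cdot)$ leaves shapes unchanged, so $A_j$ preserves $\Gamma$ if and only if $A$ does.

Finally, write $\partial_v=v\cdot\nabla$. We call $\Gamma$ a *box shape* if it is described by finitely many inequalities

$$\pm\,\partial_{v_1}\cdots\partial_{v_n}f\geqslant c,\qquad v_1,\dots,v_n\in\mathbb Z^d\setminus\{0\},\quad c\in\mathbb R.\tag{2.3}$$

Examples are coordinatewise monotonicity, supermodularity, and the inequality $\partial_1\cdots\partial_dF\geqslant0$ satisfied by distribution functions. For $d=1$ every shape is a box shape.

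## 3 Shape preservation by box splines

We recall the known construction. Let $\Xi$ be a finite family of non-zero integer vectors, with repetitions allowed. The box spline $M_\Xi$ is the law of $\sum_{v\in\Xi}t_vv$, where the $t_v$ are independent and uniform on $[0,1]$. If $\Xi$ spans $\mathbb R^d$, this law has a bounded density, also written $M_\Xi$. For a subfamily $V$ put $\partial_V=\prod_{v\in V}\partial_v$.

**Lemma 1.** *Let $\Xi$ span $\mathbb R^d$. Then $\varphi=\tilde\varphi=M_\Xi$ is a positive pair, and it preserves integrals. Let $V\subset\Xi$ and $\epsilon=\pm1$, and suppose that $c=0$ or that $\Xi\setminus V$ spans $\mathbb R^d$. Then $\epsilon\,\partial_Vf\geqslant c$ implies $\epsilon\,\partial_VAf\geqslant c$.*

A family of integer vectors is *unimodular* if each linearly independent subfamily is part of a basis of $\mathbb Z^d$. If $\Xi$ is spanning and unimodular, then $M_\Xi$ is the scaling function of a multiresolution analysis (MRA); see de Boor et al. (1993). As in CSS, the definition of an MRA requires the integer translates of the scaling function to be a Riesz basis of their closed span.

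## 4 Preservation of multivariate shapes

### 4.1 Exact preservation

Say that $A$ *respects* a polynomial $P$ if $P(\partial)Au=0$ for every $u\in C^\infty(\mathbb R^d)$ with $P(\partial)u=0$. The first step turns the preservation of inequalities into the preservation of equations.

**Lemma 2.** *Suppose that a wavelet operator $A$ maps every $C^\infty$ function of shape $\Gamma$ to a function of shape $\Gamma$. If $\{P[\cdot]\geqslant P[S]\}$ is the only supporting half-space of $\Gamma$ at a boundary point $S$, then $A$ respects $P$.*

The second step shows that few equations can be preserved.

**Lemma 3.** *For each wavelet operator $A$ there is a finite set $\mathcal V\subset\mathbb Z^d\setminus\{0\}$ with the following property. Every non-constant real homogeneous polynomial respected by $A$ is a constant multiple of a product of forms $v\cdot\zeta$ with $v\in\mathcal V$.*

Lemmas 1 to 3 together give the classification.

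**Theorem 1.** *For a shape $\Gamma$ of any order and in any dimension, the following are equivalent.*

1. *Some wavelet operator maps every $C^\infty$ function of shape $\Gamma$ to a function of shape $\Gamma$.*
2. *Some positive pair preserves $\Gamma$.*
3. *$\Gamma$ is a box shape.*

*Any finite collection of box shapes is preserved by one positive pair, which also preserves integrals.*

**Remark 1.** Let $d\geqslant2$. No wavelet operator preserves convexity or the Euclidean bound $|\nabla f|\leqslant1$, because the corresponding sets $\Gamma$ are not polyhedra. None preserves $\Delta f\geqslant0$ or $f_{xx}\geqslant2f_{yy}$. These shapes are half-spaces, but their symbols are not products of rational linear forms.

**Remark 2.** Compact support cannot be dropped. Let $\varphi=\tilde\varphi$ be a Schwartz probability density with $\hat\varphi$ supported in $(-\pi,\pi)^d$. By Poisson summation,
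$$\sum_k\varphi(x-k)\varphi(y-k)=\int\varphi(x-s)\varphi(y-s)\,ds.$$
So $A$ is convolution with a probability density, and it preserves every shape among functions of polynomial growth.

### 4.2 Form of the primal function

Describe a box shape $\Gamma$ by its facets, that is, remove the redundant inequalities from (2.3). Rescale each $v_l$ to be primitive, and identify $v$ with $-v$. Let $\Xi(\Gamma)$ be the set of directions that occur. Let $\mu(v)$ be the largest number of times that $v$ occurs in one facet.

**Theorem 2.** *Let $\Gamma$ be a box shape.*

*(a) If a pair $(\varphi,\tilde\varphi)$ preserves $\Gamma$, then $\hat\varphi$ vanishes to order at least $\mu(v)$ on each complex hyperplane $v\cdot\zeta=2\pi l$, where $v\in\Xi(\Gamma)$ and $l\in\mathbb Z\setminus\{0\}$. For every unit vector $\theta$, the width of $\operatorname{supp}\varphi$ in direction $\theta$ is at least*
$$\sum_{v\in\Xi(\Gamma)}\mu(v)\,|v\cdot\theta|.\tag{4.1}$$
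*If $\Gamma$ is a cone and $\Xi(\Gamma)$ spans $\mathbb R^d$, one positive pair attains (4.1) for all $\theta$.*

*(b) $\Gamma$ is preserved by a pair whose primal function is the scaling function of an MRA if and only if $\Xi(\Gamma)$ is unimodular.*

**Remark 3.** A unimodular set has at most $d(d+1)/2$ directions (Heller (1957)). In the plane, convexity along the two axes and the two diagonals is therefore preserved by a box spline, but by no pair based on an MRA.

### 4.3 Approximate preservation

Every shape can be preserved up to an exponentially small error. Let $B_N$ be the centred univariate B-spline of order $N$, supported on $[-N/2,N/2]$.

**Lemma 4.** *Let $\varphi=\tilde\varphi=B_N^{\otimes d}$ with $N\geqslant n+2$, and put $\rho=B_{2N}^{\otimes d}$. For $f\in C^n$ and $|\alpha|=n$,*
$$|\partial^\alpha Af(x)-\rho*\partial^\alpha f(x)|\leqslant2dN(2/\pi)^{N-n-2}\sup_{|y-x|_\infty\leqslant N}|\partial^\alpha f(y)|.$$

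If $f$ has shape $\Gamma$, then $\rho*D^nf$ takes its values in $\Gamma$. Lemma 4 thus bounds the distance from $D^nAf(x)$ to $\Gamma$.

For convexity and positive pairs, an exponential rate is the best possible. Identify $D^2f$ with the Hessian matrix. Let $\kappa(A)$ be the supremum of those $\kappa\geqslant1$ for which $Af$ is convex, up to a null set, whenever $f\in C^\infty$ and
$$I\leqslant D^2f\leqslant\kappa I\quad\text{on }\mathbb R^d.\tag{4.2}$$
Put $\kappa(A)=1$ if there is no such $\kappa$. By scaling, this number is the same at every resolution level.

**Lemma 5.** *Let $d\geqslant2$ and $1<\kappa<\kappa(A)$. Put $m=(1,0,\dots,0)$. For $t\in\mathbb R$ and $0<s<\pi$,*
$$|b_m(t,s,0,\dots,0)|\leqslant\frac{(t^2+s^2)^2}{\pi^2s^2(\kappa-1)}.\tag{4.3}$$

Let $\kappa^*(a)$ be the supremum of $\kappa(A)$ over all positive pairs supported in $[-a,a]^d$.

**Theorem 3.** *Let $d\geqslant2$, $a\geqslant2$ and $N=\lfloor2a\rfloor$. Then*
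$$\frac{(\pi/2)^{N-4}}{2d^2N}\leqslant\kappa^*(a)\leqslant1+2a^2e^{129a}.$$
*In particular, for fixed $d$, $\log\kappa^*(a)$ is of exact order $a$ as $a\to\infty$.*

## 5 Statistical applications: unimodal densities and choice models

### 5.1 Unimodal densities

Remark 1 does not identify the functions on which an operator fails. We now give explicit ones, for which even quasi-concavity fails at all fine levels. Recall that a function is quasi-concave if its upper level sets are convex. For densities this is a standard notion of unimodality.

Call $w\in\mathbb R^d$ *irrational* if it is not a real multiple of an integer vector. Put $g_0=\mathbb I_{(0,\infty)}$ and $g_1(t)=\max(t,0)$.

**Theorem 4.** *Let $d\geqslant2$, and let $A$ be a wavelet operator with continuous primal functions. Let $w$ be irrational, $\gamma\in\{0,1\}$ and $c\neq0$. Suppose that $f(x)=c\,g_\gamma(w\cdot(x-x_0))$ almost everywhere in a ball $B$ centred at $x_0$. Then there is $\eta>0$ such that, for all large $j$, $B$ contains points $x',x''$ and a point $x\in[x',x'']$ with*
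$$A_jf(x)\leqslant\min\{A_jf(x'),A_jf(x'')\}-\eta\,2^{-j\gamma}.$$

Given observations $X_1,\dots,X_T$ with marginal density $f$, the linear estimator
$$\hat f(x)=\frac{2^{jd}}T\sum_{t=1}^T\sum_{\nu,k}\tilde\varphi_\nu(2^jX_t-k)\,\varphi_\nu(2^jx-k)$$
is unbiased for $A_jf(x)$.

**Corollary 1.** *Let $A$ be as in Theorem 4, with bounded dual functions. Let $f$ be the uniform density on a convex polytope that has a facet with irrational normal. Let $\{X_t\}$ be stationary and $\alpha$-mixing with $\sum_p\alpha(p)<\infty$. Suppose that $j\to\infty$ and $4^{jd}/T\to0$. Then there is $\eta'>0$ such that, with probability tending to one, $\hat f$ is at uniform distance at least $\eta'$ from every quasi-concave function. For i.i.d. data, $2^{jd}/T\to0$ suffices.*

The density in Corollary 1 is log-concave. A kernel estimator with a log-concave kernel therefore has a log-concave expectation (Prékopa (1973)). The defect of the wavelet estimator comes from the grid.

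### 5.2 Choice models

The outcome of McFadden's proposal depends on the restriction that is wanted. An indirect utility function of normalized prices should be continuous, non-increasing and quasi-convex. The function $V(p)=\max(1-w\cdot p,0)$, with $w$ positive and irrational, has these three properties. Theorem 4, applied to $-V$, shows that $A_jV$ is not quasi-convex for large $j$, whichever continuous primal functions are used.

The surplus function $G(x)=\mathbb E\max_l(x_l+\varepsilon_l)$ of an additive random utility model behaves differently. It satisfies
$$\partial_{(1,\dots,1)}G=1,\qquad(-1)^{s+1}\partial_{l_1}\cdots\partial_{l_s}G\geqslant0\quad\text{for distinct }l_1,\dots,l_s$$
(see McFadden (1981)). These conditions are a finite list of inequalities (2.3). Their directions are the coordinate vectors and $(1,\dots,1)$, which form a unimodular set. By Lemma 1, the box spline with each direction repeated twice is a scaling function that preserves all of them.

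### 5.3 Choice of the dual function

CSS use a tensor product B-spline of order $N$ as primal function, and the normalized indicator of its support as dual function. This makes the estimator fast to compute. When convexity matters, the choice has a cost.

**Corollary 2.** *For that pair, with $d\geqslant2$ and $N\geqslant2$, we have $\kappa(A)\leqslant1+16\pi^2N^3$. If the dual function is instead the B-spline itself and $N\geqslant4$, then $\kappa(A)\geqslant(\pi/2)^{N-4}/(2d^2N)$.*

## 6 Conclusion

We have classified the convex constraints on derivatives of one order, with non-empty interior, that compactly supported linear wavelet operators can preserve. The classification does not cover constraints that couple different orders, non-periodic meshes, or non-linear estimators. Theorem 3 identifies the order of $\log\kappa^*(a)$, but its two constants are far apart.

For the design of estimators the results have three consequences.

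1. Whether a constraint can be preserved is decided by factoring the symbols of its facets.
2. When it can, the constraint dictates zeros of the primal Fourier transform, and a box spline supplies them.
3. Multivariate convexity can be guaranteed only on a restricted class. Under (4.2), B-splines of order proportional to $\log\kappa$, used as both primal and dual functions, have the optimal order of support among positive pairs.

# APPENDICES

## A The box spline construction

*Proof of Lemma 1.* We have
$$\hat M_\Xi(\xi)=\prod_{v\in\Xi}\frac{1-e^{-iv\cdot\xi}}{iv\cdot\xi}.$$
For a spanning family this vanishes on $2\pi\mathbb Z^d\setminus\{0\}$, so the integer translates of $M_\Xi$ sum to one. This gives $A1=1$, and $\int Af=\int f$ for integrable $f$.

Put $\nabla_vg=g-g(\cdot-v)$ and $\nabla_V=\prod_{v\in V}\nabla_v$. Then $\nabla_Vg=M_V*\partial_Vg$ for every distribution $g$. In particular $\partial_VM_\Xi=\nabla_VM_{\Xi\setminus V}$.

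The function $h(x)=\langle f,\tilde\varphi(\cdot-x)\rangle$ is continuous, and it is an average of translates of $f$. Hence $\epsilon\,\partial_Vh\geqslant c$, and $\epsilon\nabla_Vh\geqslant c$ everywhere. Summation by parts gives
$$\epsilon\,\partial_VAf=\sum_k\epsilon\nabla_Vh(k)\,M_{\Xi\setminus V}(\cdot-k)\geqslant c\sum_kM_{\Xi\setminus V}(\cdot-k).$$
Under either hypothesis the right side equals $c$. □

## B Proofs for Section 4

We begin with two auxiliary facts about an arbitrary wavelet operator.

**Lemma 6.** *Let $P$ be homogeneous of degree $n$. Suppose that $P(\partial)Ap=0$ for all polynomials $p$ of degree less than $n$. Then, for each polynomial $q$ of degree at most $n$, the distribution $P(\partial)Aq$ is $\mathbb Z^d$-periodic, and its mean is the constant $P(\partial)q$.*

*Proof.* Put $\tau_tf=f(\cdot+t)$. Since $\tau_tq-q$ has degree less than $n$,
$$P(\partial)\,\tau_{-t}A\tau_tq=\tau_{-t}P(\partial)Aq.\tag{B.1}$$
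For $t\in\mathbb Z^d$ we have $\tau_{-t}A\tau_t=A$, which proves periodicity. By (2.1),
$$\int_{[0,1]^d}\tau_{-t}A\tau_tf(x)\,dt=\int f(x+z)K(z)\,dz,\qquad K(z)=\sum_\nu\int\varphi_\nu(s)\tilde\varphi_\nu(s+z)\,ds.$$
Here $\int K=1$ because $A1=1$. Integrating (B.1) over $t\in[0,1]^d$ therefore gives $P(\partial)q$ on the left and the mean on the right. □

**Lemma 7.** *For $y\in\mathbb R^d\setminus\{0\}$, let $\mathcal Z_y$ be the set of $\zeta\in\mathbb C^d$ such that $b_0(\zeta)\neq0$, and $b_m(\zeta)=0$ whenever $m\cdot y\neq0$. Then $y\cdot\zeta$ takes finitely many values on $\mathcal Z_y$.*

*Proof.* For $\zeta\in\mathcal Z_y$, formula (2.2) gives $\partial_yAe_\zeta=i(y\cdot\zeta)Ae_\zeta$. Since $b_0(\zeta)\neq0$, the restriction of $Ae_\zeta$ to $(0,1)^d$ is non-zero. Eigenvectors of $\partial_y$ with distinct eigenvalues are linearly independent in the space of distributions on this cube. Now apply (F). □

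*Proof of Lemma 2.* For $S'\in\mathcal D_n$ put $q_{S'}(x)=\sum S'_\alpha x^\alpha/\alpha!$, so that $D^nq_{S'}=S'$.

*Step 1: the inequality is tight at $q_S$.* Let $p$ be a real polynomial of degree less than $n$. For every real $t$ the function $q_S+tp$ has shape $\Gamma$. So
$$P(\partial)Aq_S+tP(\partial)Ap\geqslant P[S]\quad\text{for all }t,$$
which forces $P(\partial)Ap=0$. By Lemma 6, the non-negative distribution $P(\partial)Aq_S-P[S]$ is periodic with mean zero. Hence
$$P(\partial)Aq_S=P[S].\tag{B.2}$$

*Step 2: linearization.* The open sets $\varepsilon^{-1}(\operatorname{int}\Gamma-S)$ increase, as $\varepsilon\downarrow0$, to an open convex cone. The only linear functionals that are non-negative on this cone are the non-negative multiples of $P$. By separation, the cone is $\{P[\cdot]>0\}$.

Let $U$ be smooth, with $D^nU$ bounded and $P(\partial)U\geqslant\delta>0$. The values of $D^nU$ lie in a compact subset of that cone. So $q_S+\varepsilon U$ has shape $\Gamma$ for small $\varepsilon>0$. With (B.2) we obtain
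$$P(\partial)AU\geqslant0.\tag{B.3}$$

*Step 3: localization.* Let $u$ be real and smooth with $P(\partial)u=0$. Fix a bounded open set $B$, and take $B'$ from (L). Choose a basis $w_1,\dots,w_d$ of $\mathbb R^d$ with all $P(w_l)\neq0$. Choose $L$ such that $|w_l\cdot x|\leqslant L$ on $B'$ for all $l$.

Let $\beta\in C^\infty(\mathbb R)$ vanish on $[-L,L]$ and satisfy $0\leqslant\beta^{(n)}\leqslant1$, with $\beta^{(n)}=1$ outside $[-L-1,L+1]$. Put
$$h(x)=\sum_{l=1}^d\frac{\beta(w_l\cdot x)}{P(w_l)}.$$
Then $h=0$ on $B'$, and $D^nh$ is bounded. Moreover $P(\partial)h=\sum_l\beta^{(n)}(w_l\cdot x)$ is non-negative, and it is at least $1$ outside the compact set $\Pi=\{x:\max_l|w_l\cdot x|\leqslant L+1\}$.

Take $\chi\in C_c^\infty$ equal to one near $\Pi$, and put $C=\sup|P(\partial)(\chi u)|$. Choose $S'$ with $P[S']=1$. For $\delta>0$, the function
$$U=\chi u+Ch+\delta q_{S'}$$
meets the conditions of Step 2 and equals $u+\delta q_{S'}$ on $B'$. By (B.3),
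$$P(\partial)Au+\delta P(\partial)Aq_{S'}\geqslant0\quad\text{on }B.$$
Let $\delta\to0$, and then repeat the argument with $-u$. This gives $P(\partial)Au=0$ on $B$, which was arbitrary. For complex $u$, take real and imaginary parts. □

*Proof of Lemma 3.* Suppose that $A$ respects $P$. Apply this to $e_\zeta$ and use (2.2):
$$P(\zeta)=0\quad\Longrightarrow\quad P(\zeta+2\pi m)\,b_m(\zeta)=0\quad\text{for all }m\in\mathbb Z^d.\tag{B.4}$$

*Step 1: each factor is a rational linear form.* Let $Q$ be an irreducible factor of $P$ over $\mathbb C$, and let $Z$ be its zero set. Factors of homogeneous polynomials are homogeneous, so $Z$ is a cone. Let $W$ be the real span of $\{m\in\mathbb Z^d:\partial_mQ=0\}$. We claim that
$$b_m=0\text{ on }Z\qquad\text{for all }m\in\mathbb Z^d\setminus W.\tag{B.5}$$

Suppose that $Q$ divides $P(\cdot+2\pi m)$. Then $Q(\cdot-2\pi m)$ divides $P$. It is therefore homogeneous, and so equals its leading part $Q$. A periodic polynomial in one variable is constant, so $\partial_mQ=0$ and $m\in W$.

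Thus, for $m\notin W$, the Nullstellensatz shows that $P(\cdot+2\pi m)$ does not vanish identically on $Z$. A non-empty Zariski open subset of an irreducible complex variety is dense in the Euclidean topology (Mumford (1976), Theorem 2.33). Hence (B.4) implies (B.5).

Put $E=W^\perp$. Since $Q$ is not constant, $E\neq\{0\}$. Suppose that $\dim E\geqslant2$. Then $Q$ has a zero $\zeta_0\neq0$ in $E+iE$, and there is $y\in E$ with $y\cdot\zeta_0\neq0$. If $m\cdot y\neq0$, then $m\notin W$. By (B.5) and $b_0(0)=1$, we get $t\zeta_0\in\mathcal Z_y$ for all small $t$. This contradicts Lemma 7.

So $E$ is a line. As $W$ is spanned by integer vectors, $E=\mathbb Rv$ for a primitive $v\in\mathbb Z^d$. The polynomial $Q$ depends only on $v\cdot\zeta$. Being homogeneous and irreducible, it is a multiple of $v\cdot\zeta$. Now (B.5) reads
$$b_m=0\text{ on }\{v\cdot\zeta=0\}\qquad\text{whenever }v\cdot m\neq0.\tag{B.6}$$

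*Step 2: finitely many forms occur.* Let $\mathcal V$ be the set of primitive vectors satisfying (B.6). It depends only on $A$. Suppose that it is infinite. Let $E'$ be a subspace of least dimension that contains infinitely many of its elements, and fix $y\in E'\setminus\{0\}$.

If $m\cdot y\neq0$, then $E'\cap m^\perp$ is a proper subspace of $E'$. So infinitely many $v\in\mathcal V$ have $v\cdot m\neq0$. By (B.6), $b_m$ vanishes on infinitely many hyperplanes through the origin. So does each homogeneous term of its Taylor series, and hence $b_m\equiv0$. It follows that $\mathcal Z_y$ contains a neighbourhood of the origin, again contradicting Lemma 7. □

*Proof of Theorem 1.* Clearly 2 implies 1.

Assume 1. A closed convex set with non-empty interior is the intersection of its tangent half-spaces, meaning those that are the only supporting half-space at some boundary point (Rockafellar (1970), Theorem 18.8). By Lemmas 2 and 3, the functional defining such a half-space is a positive multiple of
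$$\pm\prod_{l=1}^n(v_l\cdot\zeta),\qquad v_l\in\mathcal V.$$
There are finitely many such products, and each determines at most one supporting half-space. This proves 3.

Finally, take finitely many box shapes. Let $\Xi$ consist of all vectors in all their inequalities, with repetitions, together with an extra copy of each coordinate vector. Lemma 1 applies to each inequality. This proves that 3 implies 2, and also the last assertion. □

*Proof of Theorem 2.* (a) Let $v\in\Xi(\Gamma)$ and $\mu=\mu(v)$. Let $P$ define a facet and be divisible by $(v\cdot\zeta)^\mu$. Lemma 2, applied at a relative interior point of the facet, shows that $A$ respects $P$.

Let $v\cdot\zeta=0$. For $l<\mu$, the function $(v\cdot x)^le_\zeta(x)$ is annihilated by $\partial_v^\mu$, and so by $P(\partial)$. Hence the holomorphic, distribution-valued function $t\mapsto P(\partial)Ae_{\zeta+tv}$ vanishes to order at least $\mu$ at $t=0$. Multiply it by $e_{-\zeta-tv}$ and take Fourier coefficients. For each $m$, the function
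$$t\mapsto P(\zeta+tv+2\pi m)\;\hat{\tilde\varphi}(-\zeta-tv)\;\hat\varphi(\zeta+tv+2\pi m)$$
then vanishes to order at least $\mu$ at $t=0$.

Let $v\cdot m\neq0$. At $t=0$ neither of the first two factors vanishes identically on $\{v\cdot\zeta=0\}$. For the first this is seen from its linear factors, and for the second from $\hat{\tilde\varphi}(0)\neq0$. Both are therefore non-zero on a dense subset. By continuity, $\hat\varphi$ vanishes to order at least $\mu$ on $\{v\cdot\zeta=2\pi v\cdot m\}$. As $v$ is primitive, $v\cdot m$ takes every integer value. This proves the first claim.

Let $\ell$ be the width of the support in direction $\theta$, and let $\lambda$ be the sum (4.1). For a suitable real $c$, the entire function $F(z)=e^{icz}\hat\varphi(z\theta)$ satisfies
$$|F(z)|\leqslant\|\varphi\|_1e^{\ell|\operatorname{Im}z|/2},\qquad F(0)\neq0.$$
Distinct hyperplanes give coprime local factors of $\hat\varphi$, so their multiplicities add. Hence $F$ has at least $\lambda t/\pi-O(1)$ zeros in $|z|\leqslant t$. Jensen's formula gives
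$$\lambda R/\pi-O(\log R)\leqslant\ell R/\pi+O(1),\qquad R\to\infty,$$
and so $\ell\geqslant\lambda$.

If $\Gamma$ is a cone, all facets have $c=0$. If moreover $\Xi(\Gamma)$ spans $\mathbb R^d$, Lemma 1 applies to the box spline in which each $v$ is repeated $\mu(v)$ times. Its width in direction $\theta$ is (4.1).

(b) Suppose that $v_1,\dots,v_s\in\Xi(\Gamma)$ are independent but not part of a basis of $\mathbb Z^d$. By the Smith normal form, the map $m\mapsto(v_l\cdot m)_l$ from $\mathbb Z^d$ to $\mathbb Z^s$ is not onto. Take $z\in\mathbb Z^s$ outside its image, and $\xi\in\mathbb R^d$ with $v_l\cdot\xi=2\pi z_l$ for all $l$.

For every $m$, some $v_l\cdot(\xi+2\pi m)$ is a non-zero multiple of $2\pi$. By (a), every pair preserving $\Gamma$ has
$$\sum_m|\hat\varphi(\xi+2\pi m)|^2=0.$$
By Parseval's identity and compact support, this sum is a trigonometric polynomial in $\xi$. The Riesz basis property requires it to be bounded away from zero. So $\varphi$ is not the scaling function of an MRA.

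Conversely, let $\Xi(\Gamma)$ be unimodular with span $E$. Add to it a basis of a lattice complement of $E\cap\mathbb Z^d$ in $\mathbb Z^d$. The resulting set is spanning and unimodular. Repeat each of its vectors $n+1$ times. The corresponding box spline is a scaling function, and it preserves $\Gamma$ by Lemma 1. □

*Proof of Lemma 4.* We have $B_N'=B_{N-1}(\cdot+\frac12)-B_{N-1}(\cdot-\frac12)$. Summation and integration by parts in each variable give
$$\partial^\alpha Af(x)=\int\partial^\alpha f(y)\prod_{l=1}^dK_{\alpha_l}(x_l,y_l)\,dy,$$
where
$$K_s(x,y)=\sum_{k\in\mathbb Z+s/2}B_{N-s}(x-k)B_{N+s}(y-k).$$
Each $K_s(x,\cdot)$ is a probability density supported in $[x-N,x+N]$.

Put $\sigma(\xi)=\sin(\xi/2)/(\xi/2)$, so that $\hat B_N=\sigma^N$. Apply Poisson summation in $k$. The term at frequency zero is $B_{2N}(x-y)$, and so
$$|K_s(x,y)-B_{2N}(x-y)|\leqslant\sum_{m\neq0}\frac1{2\pi}\int|\sigma(\xi)|^{N-s}|\sigma(2\pi m-\xi)|^{N+s}\,d\xi.$$
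For $m\neq0$, one of $|\xi|$ and $|2\pi m-\xi|$ is at least $\pi$. Hence $|\sigma(\xi)\sigma(2\pi m-\xi)|\leqslant2/\pi$. We also have
$$|\sigma|\leqslant1,\qquad\sum_m\sigma(2\pi m-\xi)^2=1,\qquad\frac1{2\pi}\int\sigma^2=1.$$
The sum over $m\neq0$ is therefore at most $(2/\pi)^{N-s-2}$. Its convergence also justifies the use of Poisson summation.

For $s\leqslant n$, the $L_1$ distance between $K_s(x,\cdot)$ and $B_{2N}(x-\cdot)$ is thus at most $2N(2/\pi)^{N-n-2}$. The $L_1$ distance between products of probability densities is at most the sum of the distances between the factors. □

*Proof of Lemma 5.* Put $\xi=(t,s,0,\dots,0)$, $w=\xi/|\xi|$ and $v=(s,-t,0,\dots,0)/|\xi|$. Consider
$$f=q-\frac{\kappa-1}{4|\xi|^2}(e_\xi+e_{-\xi}),\qquad q(x)=\frac{|x|^2}2+\frac{\kappa-1}4(w\cdot x)^2.$$
Its Hessian is $I+\frac{\kappa-1}2(1+\cos(\xi\cdot x))\,ww^\top$, so (4.2) holds. Hence $\Lambda=\partial_v^2Af$ is a non-negative tempered distribution.

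Any multiple of an affine function $p$ can be added to $f$, so $\partial_v^2Ap=0$. By Lemma 6, $\partial_v^2Aq$ is periodic with mean $\partial_v^2q=1$. Since $v\cdot\xi=0$, formula (2.2) gives
$$\Lambda=\partial_v^2Aq+\frac{(\kappa-1)\pi^2}{|\xi|^2}\sum_{\pm}\sum_{k\in\mathbb Z^d}(v\cdot k)^2\,b_k(\pm\xi)\,e_{\pm\xi+2\pi k}.$$
Because $0<s<\pi$, the frequency sets $2\pi\mathbb Z^d$, $\xi+2\pi\mathbb Z^d$ and $-\xi+2\pi\mathbb Z^d$ are disjoint.

Let $\psi$ be a Schwartz probability density whose Fourier transform is supported in a ball of radius smaller than the gaps between these frequencies. Then $\langle\Lambda,\psi\rangle=1$. Also $\langle\Lambda,\psi e_{-\xi-2\pi m}\rangle$ is the coefficient of $\Lambda$ at $\xi+2\pi m$. By positivity this coefficient has modulus at most $1$. Since $(v\cdot m)^2=s^2/|\xi|^2$, this is (4.3). □

*Proof of Theorem 3.* For the lower bound, use Lemma 4 with $n=2$. Under (4.2) the entries of $D^2f$ are bounded by $\kappa$, and $\rho*D^2f\geqslant I$. The error matrix has operator norm at most $2d^2N(2/\pi)^{N-4}\kappa$. So $Af$ is convex whenever this quantity is at most $1$.

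For the upper bound, take a positive pair supported in $[-a,a]^d$, and let $1<\kappa<\kappa(A)$. Put $s=1/a$ and
$$G(z)=e^{iaz}\hat{\tilde\varphi}(-z,-s,0,\dots,0),\qquad H(z)=e^{iaz}\hat\varphi(z+2\pi,s,0,\dots,0).$$
Both functions are entire and bounded by $1$ in the upper half-plane. On the supports, $\cos(sx_2)\geqslant\cos1>1/2$. Taking real parts of the Fourier integrals gives
$$|G(i)|,\ |H(-2\pi+i)|\geqslant\tfrac12e^{-2a}\geqslant e^{-3a}.$$
The Poisson inequality for bounded holomorphic functions now yields
$$\frac1\pi\int\frac{\log|G(t)|}{1+t^2}\,dt\geqslant-3a,\qquad\frac1\pi\int\frac{\log|H(t)|}{1+(t+2\pi)^2}\,dt\geqslant-3a.$$
We have $\log|H|\leqslant0$ on the real line and $1+(t+2\pi)^2\leqslant42(1+t^2)$. Therefore
$$\frac1\pi\int\frac{\log|G(t)H(t)|}{1+t^2}\,dt\geqslant-3a-126a=-129a.\tag{B.7}$$

On the real line, $|GH|$ is the left side of (4.3). Moreover,
$$\frac1\pi\int\frac{\log(t^2+s^2)}{1+t^2}\,dt=2\log(1+s)\leqslant2\log2.$$
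So the left side of (B.7) is at most $\log\{16a^2/(\pi^2(\kappa-1))\}$. It follows that $\kappa-1\leqslant2a^2e^{129a}$. □

## C Proofs for Section 5

*Proof of Theorem 4.* Let $G_t$ be the image under $A$ of the function $x\mapsto c\,g_\gamma(w\cdot x+t)$. It is continuous, and
$$G_t(x+m)=G_{t+w\cdot m}(x),\qquad m\in\mathbb Z^d.\tag{C.1}$$
The quantity $\omega(\delta)=\sup_{|t|\leqslant\delta}\|G_t-G_0\|_\infty$ tends to zero with $\delta$. For $\gamma=1$ this holds because $g_1$ is Lipschitz. For $\gamma=0$ it holds because the integrals of $|\tilde\varphi_\nu|$ over thin slabs are uniformly small.

Since $w$ is irrational, $w\cdot\mathbb Z^d$ is dense in $\mathbb R$. By compactness of $[0,1]^d$ and periodicity, for every $\delta>0$ there is $R$ with the following property. For each $y\in\mathbb R^d$ there are $m^+,m^-\in\mathbb Z^d$ such that
$$|m^\pm-y|\leqslant R,\qquad0<\pm\,w\cdot(m^\pm-y)<\delta.\tag{C.2}$$

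*Step 1: $G_0$ is not quasi-concave.* Let $C_\delta$ be the convex hull of $\{m\in\mathbb Z^d:|w\cdot m|<\delta\}$. For $y\in w^\perp$, the segment $[m^-,m^+]$ meets $w^\perp$ within distance $R$ of $y$. Thus the convex set $C_\delta\cap w^\perp$ lies in no half-space of $w^\perp$, and so it equals $w^\perp$.

Suppose that $G_0$ is quasi-concave. By (C.1), for $y\in w^\perp$ and every $\delta>0$,
$$G_0(x+y)\geqslant\inf_{|w\cdot m|<\delta}G_0(x+m)\geqslant G_0(x)-\omega(\delta).$$
Let $\delta\to0$, and use the same inequality for $-y$. We find that $G_0(x)=h(w\cdot x)$ for a continuous function $h$.

By compact support, $h$ vanishes near $-\infty$. Since $A1=1$, for large $t$ we have $h(t)=c$ if $\gamma=0$, and $h(t)=ct+O(1)$ if $\gamma=1$. So $t_0=\min\operatorname{supp}h$ is finite.

By (C.1), each function $h(w\cdot x+w\cdot m)$ is in the range of $A$. As a function of $w\cdot x$, its support begins at $t_0-w\cdot m$. Infinitely many distinct values of $t_0-w\cdot m$ lie in $(-|w|,|w|)$. The corresponding functions are linearly independent on the unit ball, which contradicts (F).

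*Step 2: rescaling.* By Step 1 there are $\eta>0$ and points $y_0\in[y_1,y_2]$ with
$$G_0(y_0)\leqslant\min\{G_0(y_1),G_0(y_2)\}-3\eta.$$
Fix $\delta$ with $\omega(\delta)\leqslant\eta$. By (C.2), choose $m_j\in\mathbb Z^d$ within distance $R$ of $2^jx_0$ such that $t_j=w\cdot(m_j-2^jx_0)$ satisfies $|t_j|<\delta$.

The points $2^{-j}(m_j+y_l)$ tend to $x_0$. For large $j$, property (L) and the homogeneity of $g_\gamma$ give
$$A_jf\big(2^{-j}(m_j+y_l)\big)=2^{-j\gamma}G_{t_j}(y_l),\qquad l=0,1,2.$$
These three points satisfy the required inequality. □

*Proof of Corollary 1.* Apply Theorem 4 with $\gamma=0$, with $x_0$ in the relative interior of the facet, and with $w$ its inner normal.

The variable $\hat f(x)$ is an average of $T$ terms, each bounded by $C2^{jd}$. For bounded variables at lag $p$ we have $|\operatorname{Cov}(U,U')|\leqslant4\alpha(p)\|U\|_\infty\|U'\|_\infty$ (Ibragimov (1962)). Hence $\operatorname{Var}\hat f(x)=O(4^{jd}/T)$, uniformly in $x$. Each term vanishes unless $|X_t-x|\leqslant C2^{-j}$, and $f$ is bounded. So for i.i.d. data the variance is $O(2^{jd}/T)$.

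By Chebyshev's inequality, with probability tending to one, $|\hat f-A_jf|\leqslant\eta/4$ at the three points of Theorem 4. On this event,
$$\hat f(x)\leqslant\min\{\hat f(x'),\hat f(x'')\}-\eta/2.$$
Every quasi-concave function then differs from $\hat f$ by at least $\eta/4$ at one of these points. □

*Proof of Corollary 2.* The second claim was shown in the proof of Theorem 3, since a common translation of $\varphi$ and $\tilde\varphi$ does not change $\kappa(A)$.

For the first, apply Lemma 5 with $t=-2\pi+\pi/N$ and $s=\pi/N$. The left side of (4.3) equals
$$|\sigma(Nt)|\;\sigma(\pi)\;\sigma(\pi/N)^{2N}\geqslant\frac1{\pi N}\cdot\frac2\pi\cdot\Big(1-\frac{\pi^2}{12N}\Big)\geqslant\frac1{\pi^2N}.$$
Since $t^2+s^2\leqslant4\pi^2$, the right side is at most $16N^2/(\kappa-1)$. Hence $\kappa-1\leqslant16\pi^2N^3$. □
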